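\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Atoms Make Endpoint Prediction Hard: A Dichotomy for Flow Matching on Gaussian-Copula Tables under Subexponential LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching models for mixed-type tables learn to predict each column of a clean row from a noisy row. Their guarantees require the excess risk of this prediction to be small. We ask whether that can be achieved efficiently for Gaussian copulas, the classical model in which marginals and dependence separate exactly. We assume that learning parity with noise (LPN) in dimension $N$ resists circuits of size $2^{O(\sqrt N)}$, and we consider $d$ columns that share a fixed nondegenerate marginal and the standard linear Gaussian path. If the marginal has no atom, quantile normalization makes the Bayes predictor linear. If it has an atom, as every categorical column does, there are random correlation matrices on which every polynomial-time learner has excess risk at least $d^{1-\varepsilon}$. This holds even when the learner is given the correlation matrix, and for every fixed increasing numerical encoding or bounded lossless categorical encoding. On the same tables, every model with an efficiently computable density is asymptotically singular to the training distribution at each fixed intermediate time. For one-hot columns with polynomially many categories, the gap can approach the full entropy of every column. In contrast, copulas with categorical and atomless columns are tractable when the categorical columns are masked or noised one at a time.
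\end{abstract}

\section{Introduction}

A generator of synthetic tables has two tasks. It must reproduce the distribution of each column, and it must reproduce the dependence between columns. The Gaussian copula is the standard model in which these tasks separate: draw a correlated Gaussian vector, then apply a monotone map to each coordinate. It accommodates numerical and categorical columns, can be fitted from pairwise statistics, and is a common baseline for tabular synthesis \citep{hoff2007,patki2016,fan2017}.

Variational flow matching instead trains a network to predict every column of a clean row from a noisy version of the whole row \citep{eijkelboom2024,guzman2025}. The FUSE architecture of \citet{cha2026} builds the two tasks into this network by alternating feature-wise processing with cross-column exchange. Its analysis identifies the risk saved by access to other columns, called the conditioning penalty. It also bounds the generation error in terms of the excess risk over the Bayes predictor.

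These results leave open whether any efficient architecture can realize that saving. Gaussian copulas are the natural first test, because their rows are generated by one linear exchange followed by one feature-wise map. We show that this separation does not carry over to endpoint prediction. The obstruction is an atom in the marginal, which is the feature that distinguishes a mixed-type table from a continuous one.

We make four contributions. The lower bounds assume subexponential hardness of learning parity with noise (Assumption~\ref{ass:lpn}) and concern the linear Gaussian path with a common time for all columns.

\begin{enumerate}
\item For a fixed nondegenerate marginal, some feature-wise encoding makes endpoint prediction tractable on all Gaussian copulas if and only if the marginal has no atom. Encodings are fixed increasing maps for numerical columns and fixed bounded lossless encodings for categorical columns. With an atom, the excess risk can be forced to be $d^{1-\varepsilon}$, against a trivial upper bound of $O(d)$. This already happens for fair binary columns whose latent correlations are at most $0.02$ in absolute value.

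\item On the same tables, no model with an efficiently computable density follows the training path. At each fixed intermediate time its total variation distance from the path tends to one, regardless of how it was trained.

\item For suitable one-hot columns with $K=\mathrm{poly}(d)$ categories, the Bayes cross-entropy of every column is at most $\delta\log K$, while every efficient learner incurs at least $(1-\delta)\log K$.

\item Without any hardness assumption, every Gaussian copula with categorical and atomless columns has a polynomial-time near-Bayes predictor if the categorical columns are masked, or are noised in disjoint time intervals.
\end{enumerate}

The closest earlier work is that of \citet{montanari2025}, who study distributions that are easy to sample and conjecturally hard to denoise. Our results locate such distributions inside the classical model for tables, determine which marginals produce them, and rest on a standard cryptographic assumption. Appendix~\ref{app:related} discusses earlier work and the sources of our techniques.

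\section{Flow Matching for Copula Tables}

\subsection{Tables and Encodings}

Let $\mu$ be a column marginal that is not a point mass. It is either a numerical law on $\R$ or a categorical law with support $\{1,\ldots,K\}$. Write $F_\mu$ for its distribution function. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The map $f=F_\mu^{-1}\circ\Phi$ is nondecreasing. For a $d\times d$ correlation matrix $\Sigma$, a row of the copula table is
\[
Y=(f(Z_1),\ldots,f(Z_d)),\qquad Z\sim\mathcal N(0,\Sigma).
\]
An \emph{encoding} converts $Y$ into a Euclidean endpoint $X_1$, one column at a time.
\begin{itemize}
\item A numerical column is encoded as $\iota(Y_j)$, where $\iota$ is strictly increasing on the range of $f$ and $\E\,\iota(Y_j)^2<\infty$.
\item A categorical column is encoded by an independent draw from $\iota_{Y_j}$, where $\iota_1,\ldots,\iota_K$ are probability measures carried by disjoint bounded subsets of a Euclidean space.
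\end{itemize}
This includes standardization, quantile transforms, one-hot vectors, embeddings, binary codes, and uniform dequantization. Except in Theorem~\ref{thm:card} and Proposition~\ref{prop:easy}, the marginal and the encoding are fixed as $d$ grows.

\subsection{Endpoint Risk}

The linear path is $X_t=(1-t)X_0+tX_1$, where $X_0$ is an independent standard Gaussian vector \citep{lipman2023}. Let $p_{t,\Sigma}$ be the density of $X_t$. From $X_t$, a predictor outputs a mean $m_j$ for each encoded numerical column, or a probability vector $\pi_j$ for each categorical column. We use the squared and cross-entropy losses of \citet{guzman2025} and \citet{cha2026}. The excess risk at time $t$ is
\[
r_t=\sum_{j\ \mathrm{numerical}}\E\,\frac{(m_j-m_j^*)^2}{2\nu_t}
+\sum_{j\ \mathrm{categorical}}\E\,\KL(\pi_j^*\,\|\,\pi_j).
\]
Here $0<\nu_t<\infty$ is a fixed variance schedule, and $m_j^*$ and $\pi_j^*$ are the posterior mean and posterior probabilities. For a time density $\rho$ on $[0,T]$ with $T<1$, put $\mathcal E_T=\int_0^T\rho(t)\,r_t\,dt$. This is the quantity in the Wasserstein bound of \citet[Theorem~1]{cha2026}.

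\subsection{Computational Model}

An \emph{efficient learner} is a family of randomized circuits of size $\mathrm{poly}(d)$ that maps $(\Sigma,t,X_t)$ to predictions. Real inputs are given to polynomially many bits. When the column law and encoding are efficiently samplable, such a circuit can generate its own training rows. The definition therefore covers every architecture trained in polynomial time.

An \emph{efficient density model} assigns a probability density $\widehat p_\Sigma$ to each $\Sigma$. We require a polynomial-size circuit that, given $\Sigma$ and $x$ with $\|x\|\le 2^d$, computes $\log\widehat p_\Sigma(x)$ to within $1$. The density and the circuit may share a random training seed.

An LPN sample with secret $s\in\F_2^N$ is a pair $(a,\langle a,s\rangle+e)$, where $a$ is uniform on $\F_2^N$ and $e\sim\operatorname{Bernoulli}(1/4)$.

\begin{assumption}\label{ass:lpn}
For every constant $C$, circuits of size $2^{C\sqrt N}$ have advantage $o(1)$ in distinguishing independent LPN samples with a common uniform secret from uniformly random pairs.
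\end{assumption}

This level of hardness is used in cryptography \citep{yu2016}. The best known algorithms take time $2^{\Theta(N/\log N)}$ \citep{blum2003}.

\section{Proposed Construction}
\label{sec:construction}

In our hard tables, each noisy column carries a very weak signal about a set of latent factors. Together the columns contain enough information to estimate the factors. Almost all of this information lies in high-order parities of the factors' signs.

\subsection{Sparse Loadings}

Let $\ell$ be a large integer, $q=2^\ell$, and $k=50\ell$. Let $W=(W_{i,v})_{i\le k,\,v\in\F_q}$ have independent standard normal entries. A \emph{loading} is a pair $\omega=(v,\eta)\in\F_q^k\times\{\pm1\}^k$. It defines
\[
U_\omega(W)=\sum_{i=1}^k\eta_iW_{i,v_i}\sim\mathcal N(0,k).
\]
Loadings are drawn independently and uniformly, once for the whole table, and they determine $\Sigma$. The array $W$ and the independent standard normal variables $G$ and $\epsilon_j$ below are redrawn for each row.

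\subsection{Columns with an Atom}
\label{sec:atom}

Let $y_0$ be an atom of $\mu$, and let $\alpha<\beta$ be the endpoints of the interval $f^{-1}(y_0)$. For a categorical marginal take $y_0=1$, so that $\alpha=-\infty$ and $\beta<\infty$. For a numerical marginal we may assume $\beta<\infty$, after reflecting all variables if necessary. Set
\[
b=10\sqrt k,\qquad \kappa=10^{-4},\qquad n=\lceil e^{98.4k}\rceil .
\]
A \emph{block} has one target column and $n$ helper columns, with latent coordinates
\begin{equation}\label{eq:block}
Z_0=W_{1,0},\qquad
Z_j=\tau G+\sigma\bigl(\epsilon_j+U_{\omega_j}(W)/b\bigr),\quad 1\le j\le n,
\end{equation}
where $\sigma,\tau>0$ and $\tau^2+1.01\sigma^2=1$. Every coordinate has unit variance. In the categorical case take $\tau=0.1$, so that all latent correlations are at most $0.02$ in absolute value. In the numerical case take $\sigma=g/b$, where $g=\min\{1,\beta-\alpha\}/5$.

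Define
\[
B=(\beta-\tau G)/\sigma,\qquad J=\{b\le B\le(1+\kappa)b\}.
\]
On the event $J$, a helper equals $y_0$ unless a rare threshold crossing occurs. In the numerical case $\P(J)$ tends to a positive constant. In the categorical case $\P(J)\ge e^{-O(k)}$.

Choose $C_0$ such that $n+1\le e^{C_0\ell}$ and $\P(J)\ge e^{-C_0\ell}$ for large $\ell$. Given $d$ and $\varepsilon\in(0,1)$, put $\ell=\lfloor\varepsilon\log d/(4C_0)\rfloor$. The table consists of $M=\lfloor d/(n+1)\rfloor$ independent blocks, padded with independent columns. Let $\mathcal D_d$ be the resulting law of $\Sigma$. For large $d$,
\begin{equation}\label{eq:sizes}
d=e^{O(k)},\qquad M\ge\tfrac12d^{1-\varepsilon/4},\qquad \P(J)\ge d^{-\varepsilon/4}.
\end{equation}

\subsection{Columns with Many Categories}
\label{sec:card}

Fix $\delta\in(0,1)$. In this second construction, set
\[
\sigma=e^{-2k/\delta},\qquad \Delta=\sigma e^{-2k},\qquad n=\lceil e^{2.5k}\rceil,\qquad d=n+1 .
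\]
Cover $[-k^2,k^2]$ by $\lceil 2k^2/\Delta\rceil$ consecutive bins of length $\Delta$, and add two unbounded end bins. Column $j\in\{0,\ldots,n\}$ records the bin containing $U_{\omega_j}(W)+\sigma\epsilon_j$. After rescaling the latent coordinates, this is a Gaussian copula with
\[
K=\exp\{(2/\delta+2)k+o(k)\}=\mathrm{poly}(d)
\]
categories per column. We encode it by one-hot vectors.

\section{Theoretical Analysis}

We first classify marginals by the difficulty of endpoint prediction. We then turn to the generated distributions, the size of the gap per column, and paths that avoid the obstruction. The proofs are in Appendix~\ref{app:proofs}.

\paragraph{Atom Dichotomy.}

\begin{theorem}\label{thm:main}
Fix a marginal $\mu$ that is not a point mass.
\begin{enumerate}
\item[(a)] If $\mu$ has no atom, then under the encoding $\iota=\Phi^{-1}\circ F_\mu$ the Bayes predictor is
$m^*(x)=t\Sigma\{t^2\Sigma+(1-t)^2I\}^{-1}x$ for every $\Sigma$.
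\item[(b)] Suppose $\mu$ has an atom and Assumption~\ref{ass:lpn} holds. Fix $\varepsilon\in(0,1)$, an encoding, and an efficient learner. For each fixed $t\in(0,1)$ and each fixed time density $\rho$,
\[
\E_{\Sigma\sim\mathcal D_d}\,r_t\ge d^{1-\varepsilon}
\qquad\text{and}\qquad
\E_{\Sigma\sim\mathcal D_d}\,\mathcal E_T\ge d^{1-\varepsilon}
\]
for all large $d$. If $\mu$ is categorical, these matrices satisfy $|\Sigma_{ij}|\le0.02$ for $i\ne j$.
\end{enumerate}
\end{theorem}

A predictor that ignores its input has $r_t=O(d)$, so the exponent in (b) is optimal up to $\varepsilon$. The theorem covers binary, ordinal, count, and zero-inflated columns. The law $\mathcal D_d$ depends on neither the time nor the encoding. The proof is unchanged if $O(d)$ independent columns with other fixed marginals are appended, so it applies equally to tables containing both column types.

\paragraph{Departure from the Training Path.}
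Many velocity fields generate the same probability path. Hardness of the Bayes predictor therefore does not by itself prevent another field from following that path. The next theorem makes no reference to a loss or a predictor.

\begin{theorem}\label{thm:path}
Suppose Assumption~\ref{ass:lpn} holds. Fix a nondegenerate marginal with an atom, an encoding, and $t\in(0,1)$. Every efficient density model satisfies
\[
\E_{\Sigma\sim\mathcal D_d}\,\TV(\widehat p_\Sigma,\,p_{t,\Sigma})\longrightarrow1 .
\]
\end{theorem}

The theorem applies to normalizing flows and autoregressive models with polynomial-time likelihoods. It also applies to finely discretized flow matching samplers, in the following sense. Suppose the velocity and its Jacobian are computable in polynomial time to polynomially many bits. Suppose also that the velocity is $L$-Lipschitz, with second derivatives at most $e^{\mathrm{poly}(d)}$. An Euler step of length at most $1/(2L)$ has a $2$-Lipschitz inverse, which fixed-point iteration computes. By change of variables, polynomially many such steps define an efficient density model. At time $t$, the states of such a sampler lie almost entirely in a set of vanishing training probability.

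\paragraph{Inaccessible Conditioning Penalty.}
The lower bound of Theorem~\ref{thm:main} is $d^{-\varepsilon}$ per column. With many categories, the gap is nearly maximal on every column.

\begin{theorem}\label{thm:card}
Suppose Assumption~\ref{ass:lpn} holds. Fix $\delta,t\in(0,1)$ and an efficient learner, and consider the one-hot tables of Section~\ref{sec:card}. For all large $\ell$ and every column $j$,
\[
\E[-\log\pi_j^*(Y_j)]\le\delta\log K,
\qquad
\E[-\log\pi_j(Y_j)]\ge(1-\delta)\log K,
\]
where the expectations include the loadings.
\end{theorem}

The Bayes predictor that sees only its own column is efficient and has risk at most $\log K$. Hence the conditioning penalty of \citet[Proposition~1]{cha2026} for that restricted context is at least $(1-2\delta)\log K$ per column at time $t$. Efficient cross-column exchange recovers at most $\delta\log K$ of it.

\paragraph{Tractable Paths.}
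The lower bounds use many partially noised columns at once. Changing the path removes the difficulty for categorical columns.

\begin{proposition}\label{prop:easy}
Consider any Gaussian copula with known parameters whose columns are either atomless or categorical with at most $K$ levels. Encode atomless columns by their normal scores and observe them along Gaussian paths. Suppose each categorical column is revealed exactly or hidden completely, independently of the data, except for at most one that is observed along a one-hot Gaussian path. Then excess risk at most $\varepsilon$ is attainable in randomized time polynomial in $d$, $K$, $1/\varepsilon$, $1/\nu_t$, and the input length.
\end{proposition}

This covers masking of categorical columns, as used in TabDiff \citep{shi2025}. It also covers Gaussian paths in which the categorical columns move from noise to data in disjoint time intervals. Thus, under Assumption~\ref{ass:lpn}, feature-wise specialization of the \emph{schedule} makes near-Bayes prediction tractable on tables where no specialization of the network does.

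\section{Conclusion}

Under subexponential LPN, atoms determine whether endpoint prediction on Gaussian copulas can be made efficient by the feature-wise encodings considered here. When atoms are present, excess risk bounds can be vacuous for every efficient learner, and efficient density models cannot follow the common linear path.

The results have three limits. First, they are asymptotic, and the exponents are far too large to describe current benchmarks. Second, they concern learners that must process $\Sigma$ in polynomial time, and do not exclude a small network found by unbounded search. Third, they do not exclude a sampler that leaves the path and still ends at the right table, since a Gaussian copula is easy to sample directly. Whether a constant gap per column is possible for binary tables remains open.

\begin{thebibliography}{99}\small

\bibitem[Applegate and Kannan(1991)]{applegate1991}
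D.~Applegate and R.~Kannan. Sampling and integration of near log-concave functions. \emph{STOC}, 1991.

\bibitem[Bangachev et~al.(2024)]{bangachev2024}
K.~Bangachev, G.~Bresler, S.~Tiegel, and V.~Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.

\bibitem[Blum et~al.(2003)]{blum2003}
A.~Blum, A.~Kalai, and H.~Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{Journal of the ACM}, 50(4), 2003.

\bibitem[Brennan et~al.(2018)]{brennan2018}
M.~Brennan, G.~Bresler, and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.

\bibitem[Cha et~al.(2026)]{cha2026}
S.~Cha, S.~Lee, D.~Ko, and H.~Kim. FUSE: Feature-wise unified specialization with cross-column exchange for mixed-type tabular flow matching. arXiv:2608.07294, 2026.

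\bibitem[Chen and Wang(2026)]{chen2026}
S.~Chen and L.~Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

\bibitem[Chib and Greenberg(1998)]{chib1998}
S.~Chib and E.~Greenberg. Analysis of multivariate probit models. \emph{Biometrika}, 85(2), 1998.

\bibitem[Diakonikolas et~al.(2023)]{diakonikolas2023}
I.~Diakonikolas, J.~Diakonikolas, D.~M. Kane, P.~Wang, and N.~Zarifis. Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438, 2023.

\bibitem[Eijkelboom et~al.(2024)]{eijkelboom2024}
F.~Eijkelboom, G.~Bartosh, C.~Naesseth, M.~Welling, and J.-W. van de Meent. Variational flow matching for graph generation. \emph{NeurIPS}, 2024.

\bibitem[Fan et~al.(2017)]{fan2017}
J.~Fan, H.~Liu, Y.~Ning, and H.~Zou. High dimensional semiparametric latent graphical model for mixed data. \emph{Journal of the Royal Statistical Society B}, 79(2), 2017.

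\bibitem[Ghio et~al.(2024)]{ghio2024}
D.~Ghio, Y.~Dandi, F.~Krzakala, and L.~Zdeborov\'a. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. \emph{PNAS}, 121, 2024.

\bibitem[Ghosal et~al.(2000)]{ghosal2000}
S.~Ghosal, J.~K. Ghosh, and A.~W. van der Vaart. Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28(2), 2000.

\bibitem[Guzm\'an-Cordero et~al.(2025)]{guzman2025}
A.~Guzm\'an-Cordero, F.~Eijkelboom, and J.-W. van de Meent. Exponential family variational flow matching for tabular data generation. \emph{ICML}, 2025.

\bibitem[Hoff(2007)]{hoff2007}
P.~D. Hoff. Extending the rank likelihood for semiparametric copula estimation. \emph{Annals of Applied Statistics}, 1(1), 2007.

\bibitem[Jain et~al.(2024)]{jain2024}
A.~Jain, H.~Lin, and S.~Saha. A systematic study of sparse LWE. \emph{CRYPTO}, 2024.

\bibitem[Lipman et~al.(2023)]{lipman2023}
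Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.

\bibitem[Lov\'asz and Vempala(2007)]{lovasz2007}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30(3), 2007.

\bibitem[Montanari and Vu(2025)]{montanari2025}
A.~Montanari and V.~Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.

\bibitem[Patki et~al.(2016)]{patki2016}
N.~Patki, R.~Wedge, and K.~Veeramachaneni. The Synthetic Data Vault. \emph{IEEE DSAA}, 2016.

\bibitem[Shi et~al.(2025)]{shi2025}
J.~Shi, M.~Xu, H.~Hua, H.~Zhang, S.~Ermon, and J.~Leskovec. TabDiff: A mixed-type diffusion model for tabular data generation. \emph{ICLR}, 2025.

\bibitem[Song(2024)]{song2024}
M.~J. Song. Cryptographic hardness of score estimation. \emph{NeurIPS}, 2024.

\bibitem[Yu and Zhang(2016)]{yu2016}
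Y.~Yu and J.~Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. \emph{CRYPTO}, 2016.

\bibitem[Zhang(2026)]{zhang2026}
J.~Zhang. Measuring the dependency gap: Diagnosing inter-column fidelity in tabular generative models. arXiv:2607.21636, 2026.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs}
\label{app:proofs}

We begin with two general lemmas. One hides weak signals from efficient algorithms, and the other shows that the posterior can use them. We then apply both to a single block and prove the results in the order stated.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard bounds
\[
\TV(P^{\otimes n},Q^{\otimes n})\le\sqrt{nH^2(P,Q)},\qquad
\int\sqrt{dP^{\otimes n}\,dQ^{\otimes n}}\le e^{-nH^2(P,Q)/2}.
\]
Constants $c$ and $C$ may depend on the fixed time, marginal, and encoding. Two sequences of laws are \emph{indistinguishable} if all circuit families of size $e^{O(k)}$ have vanishing advantage between them. Expectations of efficiently computable $[0,1]$-valued statistics then agree up to $o(1)$. Because the circuits are nonuniform, these conclusions hold uniformly in auxiliary parameters such as a block index: one hard-wires the worst value.

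\paragraph{Finite precision.}
The reductions sample one-column laws and evaluate one-column densities $e^{O(k)}$ times. It suffices to perform each operation with error $e^{-C'k}$, outside an event of probability $e^{-C'k}$, for a large constant $C'$. In Section~\ref{sec:atom} these laws are Gaussian convolutions in a fixed dimension, so hard-wired tables of size $e^{O(k)}$ give this accuracy. In Section~\ref{sec:card} they are explicit Gaussian mixtures. We suppress the resulting negligible errors.

\subsection{Hiding Weak Signals}

Let $Q$ be a probability measure. For $u\in\R$, let $1+R_u$ be a probability density with respect to $Q$. Assume that $Q$ can be sampled and $R_u(x)$ evaluated in size $e^{O(k)}$. Define
\[
\gamma=\sup_u\|R_u\|_{L^{10}(Q)},\qquad
\Lambda=\E\bigl|\langle R_U,R_{U'}\rangle_{L^2(Q)}\bigr|.
\]
Here $U=\sum_i\eta_iw_i$ and $U'=\sum_i\eta_i'w_i$, where $w\sim\mathcal N(0,I_k)$ and $\eta,\eta'$ are independent uniform sign vectors.

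\begin{lemma}\label{lem:hide}
Suppose Assumption~\ref{ass:lpn} holds, $n\to\infty$, $n\le e^{O(k)}$, and
\[
n\,e^{k/10}\Lambda\to0,\qquad n\,(2^k\gamma)^{10}\to0 .
\]
Given $W$, draw $n$ independent pairs $(\omega_j,x_j)$, where $\omega_j$ is uniform and $x_j$ has density $1+R_{U_{\omega_j}(W)}$. These pairs are indistinguishable from $n$ draws from $P_\varnothing=\mathrm{Unif}\otimes Q$ that are independent of $W$. This remains true if $(W_{i,v_i^\circ})_{i\le k}$ is also revealed, for any fixed $v^\circ\in\F_q^k$.
\end{lemma}

\begin{proof}
We reduce from LPN in dimension $N=\ell^2$, for which $e^{O(k)}=2^{O(\sqrt N)}$. Identify $\F_2^N$ with $\F_q^\ell$ as a vector space over $\F_2$. The secret functional is then $a\mapsto\Tr(a\cdot s)$ for some $s\in\F_q^\ell$, where $\Tr:\F_q\to\F_2$ is the field trace.

Choose distinct $z_1,\ldots,z_k\in\F_q$ and put $g_i=(1,z_i,\ldots,z_i^{\ell-1})$. Any $\ell$ of these vectors span $\F_q^\ell$. The reduction draws a standard Gaussian array $\widetilde W$. For the analysis, define
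\[
\chi_{i,v}=(-1)^{\Tr((v-v_i^\circ)\,g_i\cdot s)},\qquad W_{i,v}=\chi_{i,v}\widetilde W_{i,v}.
\]
Then $W$ is standard Gaussian, and the reduction knows $W_{i,v_i^\circ}=\widetilde W_{i,v_i^\circ}$.

\emph{Fourier expansion.}
For $v\in\F_q^k$ and $y\in\{\pm1\}^k$, write
\[
R_{\sum_iy_i\widetilde W_{i,v_i}}=\sum_{A\subseteq[k]}y_A\,\widehat F_{v,A},\qquad y_A=\prod_{i\in A}y_i .
\]
The reduction can compute $\widehat F_{v,A}(x)$ by summing $2^k$ terms. Minkowski's inequality gives $\|\widehat F_{v,A}\|_{10}\le\gamma$. Put $\chi_A(v)=\prod_{i\in A}\chi_{i,v_i}$. The desired law of one pair has density $1+F$ with respect to $P_\varnothing$, where
\[
F(v,\eta,x)=\sum_A\eta_A\,\chi_A(v)\,\widehat F_{v,A}(x).
\]
Split $F=F^{\mathrm{lo}}+F^{\mathrm{hi}}$ according to whether $|A|<\ell$ or $|A|\ge\ell$. For every $A$,
\[
\E_{\widetilde W}\|\widehat F_{v,A}\|_2^2=\E[\eta_A\eta'_A\langle R_U,R_{U'}\rangle]\le\Lambda .
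\]
There are at most $(ek/\ell)^\ell\le e^{k/10}$ sets with $|A|<\ell$. Orthogonality in $\eta$ therefore gives
\begin{equation}\label{eq:low}
\E_{\widetilde W}\|F^{\mathrm{lo}}\|_2^2\le e^{k/10}\Lambda .
\end{equation}

\emph{One trial.}
Draw $A\subseteq[k]$ and $\eta$ uniformly, and draw $x\sim Q$. If $|A|<\ell$, draw $v$ uniformly and set $D=0$. Otherwise take a fresh input sample $(a,\lambda)$, draw $v$ uniformly among the solutions of
\[
\sum_{i\in A}(v_i-v_i^\circ)g_i=a,
\]
and set $D=2^{k+1}(-1)^\lambda\eta_A\widehat F_{v,A}(x)$. Let $[D]$ denote $D$ clipped to $[-1,1]$. Accept $((v,\eta),x)$ with probability $(1+[D])/2$.

The displayed affine map is onto, so $v$ is uniform and independent of $A$. Given $\widetilde W$ and $s$, an accepted pair therefore has density proportional to
\[
S=1+\E\bigl[[D]\mid v,\eta,x\bigr]\in[0,2].
\]
If the input labels are uniform, then $S=1$ because clipping is odd. Accepted pairs then have law exactly $P_\varnothing$.

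\emph{LPN inputs.}
For LPN inputs, $\E[(-1)^\lambda\mid v,A]=\chi_A(v)/2$, and hence $\E[D\mid v,\eta,x]=F^{\mathrm{hi}}$. Put $\xi=(2^{k+1}\gamma)^{10}$ and $E=1+F^{\mathrm{hi}}-S$. Since $|D-[D]|\le|D|^{10}$, we have $\|E\|_1\le\xi$. Since $F^{\mathrm{hi}}$ has mean zero, $|\int S\,dP_\varnothing-1|\le\xi$.

Where $F\ge-1/2$,
\[
(\sqrt{1+F}-\sqrt S)^2\le\min\{|F^{\mathrm{lo}}+E|,\,2(F^{\mathrm{lo}}+E)^2\}\le8(F^{\mathrm{lo}})^2+2|E|.
\]
The last step follows by considering which of $|F^{\mathrm{lo}}|$ and $|E|$ is larger. The set $\{F<-1/2\}$ has measure at most $(2\gamma)^{10}\le\xi$, and the left side is at most $2$ there. Normalizing $S$ moves $\sqrt S$ by at most $\sqrt\xi$ in $L^2$. The squared Hellinger distance between an accepted pair and the desired law is thus at most
\[
16\|F^{\mathrm{lo}}\|_2^2+10\xi .
\]
By \eqref{eq:low} and Jensen's inequality, $n$ accepted pairs are within expected total variation $(16ne^{k/10}\Lambda+10n\xi)^{1/2}=o(1)$ of the desired law.

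Each trial is accepted with probability $1/2+o(1)$, so $4n$ trials suffice with probability $1-o(1)$. Any distinguisher for the lemma would therefore contradict Assumption~\ref{ass:lpn}.
\end{proof}

\subsection{Posterior Concentration}

Let $\Theta$ be a standard Gaussian vector of dimension at most $kq+1$. Given $\Theta$, the data are $n$ independent pairs $(\omega_j,x_j)$ with law $P_\Theta$. Here $\omega_j$ is uniform, and $x_j$ is obtained by passing $\langle a(\omega_j),\Theta\rangle+\epsilon_j$ through a Markov kernel. Let $L_\Theta$ and $\overline L$ be the conditional and marginal densities of the data. Let $L_\varnothing$ be the density of $P_\varnothing^{\otimes n}$.

\begin{lemma}\label{lem:post}
Suppose $n$ and $\sup_\omega\|a(\omega)\|$ are at most $e^{O(k)}$, and let $h$ satisfy $nh\ge e^{k/10}$. For large $k$, each of the following events has probability at most $\exp(-e^{k/20})$.
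\begin{enumerate}
\item[(i)] $H^2(P_\Theta,P_{\Theta'})\ge h$, where $\Theta'$ is any random vector that has the same joint law with the data as $\Theta$.
\item[(ii)] $H^2(P_\Theta,P_\varnothing)\ge h$ and $\overline L\le e^{k^2}L_\varnothing$ at the data.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the loadings, $\E[L_\Theta/\overline L]$ is one plus the $\chi^2$-divergence between the joint law of $(\Theta,\text{data})$ and the product of its marginals. By data processing, it is at most its value in the Gaussian linear model. Diagonalizing that model gives the value
\[
\det\Bigl(I+\sum_ja(\omega_j)a(\omega_j)^\top\Bigr)\le e^{O(k^2q)}.
\]
Since $q\le e^{0.014k}$, we have $k^2q=o(nh)$. With $A=e^{nh/16}$, Markov's inequality gives $\P(L_\Theta>A\overline L)\le e^{-nh/32}$.

Let $\Theta^\circ$ be a fresh draw from the posterior given the data. With respect to the two priors, $(\Theta,\Theta^\circ,\text{data})$ has density $L_\Theta L_{\Theta^\circ}/\overline L$. When both likelihoods are at most $A\overline L$, this density is at most $A\sqrt{L_\Theta L_{\Theta^\circ}}$. Hence
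\[
\P\{H^2(P_\Theta,P_{\Theta^\circ})\ge h/4\}\le2e^{-nh/32}+Ae^{-nh/8}.
\]
The same bound holds for $(\Theta',\Theta^\circ)$. The triangle inequality for $H$ proves (i).

On the event in (ii), either $L_\Theta>A\overline L$ or $L_\Theta\le(Ae^{k^2})^{1/2}\sqrt{L_\Theta L_\varnothing}$. Its probability is therefore at most $e^{-nh/32}+(Ae^{k^2})^{1/2}e^{-nh/2}$.
\end{proof}

\subsection{Analysis of One Block}

Consider the block \eqref{eq:block} at a fixed time $t\in(0,1)$, and write $x_j$ for noisy column $j$. Let $Q_z$ be the law of a noisy column whose latent coordinate is $z$. Let $Q$ be this law when the column equals $y_0$. Put $\beta^+=\infty$ in the categorical case and $\beta^+=\beta+1$ in the numerical case. We use two properties.

\begin{enumerate}
\item[(P1)] The norms $\|dQ_z/dQ\|_{L^{10}(Q)}$ are bounded over $z\in(\beta,\beta^+]$.
\item[(P2)] There is a function $\psi$ with values in $[0,1]$ such that $\Psi(z)=\int\psi\,dQ_z$ is nondecreasing and $\Psi(z)>\int\psi\,dQ$ for every $z>\beta$.
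\end{enumerate}

For (P1), two deterministic codes at distance $r$ give a likelihood ratio with tenth moment $\exp\{45r^2t^2/(1-t)^2\}$. This moment is jointly convex in the two laws, and the relevant codes lie in a bounded set.

For (P2), take $\psi=\Phi$ in the numerical case. In the categorical case the measures $\iota_c$ are linearly independent, and they remain so after scaling and Gaussian convolution. Some bounded function therefore has mean $c$ under the noisy law of each category $c$. An increasing affine rescaling of it gives $\psi$.

\begin{lemma}\label{lem:blockhide}
Under Assumption~\ref{ass:lpn} and conditionally on $J$, the collection $(Z_0,(\omega_j,x_j)_{1\le j\le n})$ is indistinguishable from $\mathcal N(0,1)\otimes P_\varnothing^{\otimes n}$.
\end{lemma}

\begin{proof}
Fix a value of $G$ for which $J$ holds, and write $U_j=U_{\omega_j}(W)$. Then $Z_j=\beta+\sigma(\epsilon_j+U_j/b-B)$. Modify the experiment by drawing $x_j$ from $Q$ whenever $U_j>b^2/2$ or $Z_j\notin(\beta,\beta^+]$.

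This changes helper $j$ only in two situations. The first is $U_j>b^2/2$, which has probability at most $e^{-12.5b^2}$. The second arises in the numerical case when $Z_j\notin(\alpha,\beta+1]$. It requires $|\epsilon_j+U_j/b|>3b$, which has probability at most $2e^{-4b^2}$. Since $n\le e^{b^2}$, the modification costs $o(1)$ in total variation.

The modified experiment has the form required by Lemma~\ref{lem:hide}. It has $R_u=0$ for $u>b^2/2$. For other $u$, (P1) gives
\[
\|R_u\|_{10}\le C\,\P(\epsilon_j>b-u/b)\le C\min\{e^{-b^2/8},\,e^{u-b^2/2}\}.
\]
Thus $\gamma\le Ce^{-12.5k}$, and
\[
\Lambda\le Ce^{-b^2}\,\E e^{U+U'}=Ce^{-100k}\Bigl(\frac{1+e^2}{2}\Bigr)^k\le Ce^{-98.56k}.
\]
It follows that $ne^{k/10}\Lambda\le Ce^{-0.06k}$ and $n(2^k\gamma)^{10}\le Ce^{-19k}$. Apply Lemma~\ref{lem:hide} with $v^\circ=0$, which reveals $Z_0$, and average over $G$.
\end{proof}

Now return to the unmodified block and put $\Theta=(G,W)$. Lemma~\ref{lem:post} applies to the helpers with $h=e^{-98.2k}$, since $nh\ge e^{0.2k}$.

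\begin{lemma}\label{lem:sep}
There is an event $\mathcal W$, depending only on $W$, with $\P(\mathcal W)\to1$ and the following property. Fix $\zeta>0$. For large $k$, on $J\cap\mathcal W$,
\begin{enumerate}
\item[(i)] $H^2(P_\Theta,P_{\Theta'})\ge h$ for every $\Theta'=(G',W')$ with $|W'_{1,0}-W_{1,0}|\ge\zeta$;
\item[(ii)] $H^2(P_\Theta,P_\varnothing)\ge h$ if $|W_{1,0}|\ge\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Informative loadings.}
For $i\le k$ and $p\in\{0,1,2\}$, let
\[
A_{i,p}=\frac1{2q}\sum_{v\in\F_q}\sum_{\eta=\pm1}(\eta W_{i,v})^pe^{2\eta W_{i,v}} .
\]
The three means are $e^2$, $2e^2$, and $5e^2$, and the variances are $O(1/q)$. Let $\mathcal W$ be the event that every $A_{i,p}$ is within $1/k$ of its mean and $|W_{1,0}|\le k^{2/3}$. Chebyshev's inequality and a union bound give $\P(\mathcal W)\to1$.

Fix $W\in\mathcal W$ and let $U^-=\sum_{i\ge2}\eta_iW_{i,v_i}$. Tilt the uniform law on loadings by $e^{2U^-}$. The summands remain independent, with means $2+O(1/k)$ and variances $1+O(1/k)$. So $|U^--2k|\le k^{2/3}$ has tilted probability at least $1/2$. Its uniform probability is therefore at least
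\[
\tfrac12\,e^{-4k-2k^{2/3}}\prod_{i\ge2}A_{i,0}=e^{-2k-o(k)}.
\]
Let $\Omega$ consist of these loadings with $v_1=0$. It has probability at least $e^{-2k-o(k)}/q$. It splits into pairs $\omega^\pm$ that differ only in $\eta_1$.

\emph{Sensitivity of a helper.}
Put $\Gamma_\Theta(\omega)=B-U_\omega(W)/b$. Given $\omega$ and $\Theta$, the mean of $\psi(x)$ is $\overline\Psi(\Gamma_\Theta(\omega))$, where
\[
\overline\Psi(\Gamma)=\E\,\Psi(\beta+\sigma(\epsilon-\Gamma)).
\]
This function is nonincreasing. Since $\sigma b$ is bounded below, (P2) shows that the Stieltjes measure $d\Psi$ gives mass at least $c>0$ to $[\beta,\beta+\kappa\sigma b]$. For $\Gamma\ge0$, it follows that
\[
-\overline\Psi{}'(\Gamma)=\int\varphi\Bigl(\Gamma+\frac{z-\beta}{\sigma}\Bigr)\,d\Psi(z)\ge c\,\varphi(\Gamma+\kappa b).
\]
On $J$, every $\omega\in\Omega$ satisfies
\[
(9.8-o(1))\sqrt k\le\Gamma_\Theta(\omega)\le(9.801+o(1))\sqrt k .
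\]
Also $\kappa b=0.001\sqrt k$ and $9.802^2<96.1$. Hence $|\overline\Psi{}'|\ge e^{-48.05k}$ within distance $1$ of $\Gamma_\Theta(\omega)$.

\emph{Separation.}
In (i), the values of $\Gamma_\Theta-\Gamma_{\Theta'}$ at $\omega^+$ and $\omega^-$ differ by $2|W_{1,0}-W'_{1,0}|/b$. At one of the two loadings, $|\Gamma_\Theta-\Gamma_{\Theta'}|\ge\zeta/b$. By monotonicity, the means of $\psi$ under $\Theta$ and $\Theta'$ differ there by at least $(\zeta/b)e^{-48.05k}$.

In (ii), the means under $\Theta$ at $\omega^+$ and $\omega^-$ differ by at least twice this amount. One of them therefore differs from $\int\psi\,dQ$ by at least this amount.

A difference of means of $\psi$ is at most the Hellinger distance. Averaging its square over loadings gives, in both cases,
\[
H^2\ge\frac{e^{-2k-o(k)}}{2q}\,\frac{\zeta^2}{b^2}\,e^{-96.1k}\ge e^{-98.2k}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

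If $\mu$ has no atom, then $\iota(f(z))=z$, so $X_1=Z$. Gaussian conditioning proves (a).

For (b), fix a block. Let $V$ be $\iota(Y_0)$ in the numerical case and the one-hot vector of $Y_0$ in the categorical case. Let $V^*$ be its posterior mean, and let $\widehat V$ be the learner's prediction. The law of a row depends on the loadings only through $\Sigma$, so we may condition on the loadings when forming posteriors.

\emph{The Bayes predictor is accurate on $J$.}
Draw $\Theta'$ from the posterior given the loadings and the entire noisy row. Let $Z_0'$ and $V'$ be the corresponding values. The event $\mathcal W$ is independent of $J$. Lemmas~\ref{lem:post}(i) and~\ref{lem:sep}(i) therefore give, for every $\zeta>0$,
\[
\P(|Z_0'-Z_0|\ge\zeta\mid J)\le\P(\mathcal W^c)+\frac{\exp(-e^{k/20})}{\P(J)}\longrightarrow0 .
\]
Given $J$, the variable $Z_0$ is standard normal, and $V$ is an almost everywhere continuous function of $Z_0$. Thus $V'-V\to0$ in conditional probability.

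The conditional second moments of $V$ and $V'$ are bounded. Indeed, both vectors are bounded in the categorical case, and $\P(J)$ is bounded below in the numerical case. Uniform integrability and Jensen's inequality yield
\begin{equation}\label{eq:bayes}
\E[\|V^*-V\|\mid J]\le\E[\|V'-V\|\mid J]\longrightarrow0 .
\end{equation}

\emph{The learner is inaccurate on $J$.}
Given the collection in Lemma~\ref{lem:blockhide}, a circuit can generate $V$ and $x_0$ from $Z_0$. It can then generate all remaining columns, run the learner, and compute $\min\{1,\|\widehat V-V\|\}$. By \eqref{eq:sizes}, its size is $e^{O(k)}$.

Under the product law in that lemma, $\widehat V$ depends only on $x_0$ and on randomness independent of $(V,x_0)$. Let $V^\dagger$ be a conditionally independent copy of $V$ given $x_0$. By the triangle inequality, the expected statistic is then at least
\[
c_0=\tfrac12\,\E\min\{1,\|V-V^\dagger\|\}.
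\]
This constant is positive because $V$ is nondegenerate and Gaussian likelihoods are positive. Lemma~\ref{lem:blockhide} and \eqref{eq:bayes} now imply
\[
\E\bigl[\min\{1,\|\widehat V-V^*\|\}\mid J\bigr]\ge c_0-o(1).
\]

\emph{Summation over blocks.}
For large $d$, every block therefore satisfies $\E\|\widehat V-V^*\|^2\ge c_0^2\,\P(J)/2$. Its target column contributes at least $c\,\P(J)$ to $r_t$, by Pinsker's inequality in the categorical case. All other contributions are nonnegative. By \eqref{eq:sizes},
\[
\E\,r_t\ge c\,M\,\P(J)\ge\tfrac c2\,d^{1-\varepsilon/2}.
\]
Hence $d^{\varepsilon-1}\E\,r_t\to\infty$ for each $t\in(0,1)$. Fatou's lemma gives $d^{\varepsilon-1}\E\,\mathcal E_T\to\infty$. The bound on the correlations was noted in Section~\ref{sec:atom}. \qed

\subsection{Proof of Theorem~\ref{thm:path}}

All densities below are conditional on the loadings and the model's seed, while probabilities average over both. Write $p=p_{t,\Sigma}$, $\widehat p=\widehat p_\Sigma$, and $X=X_t$. Define
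\[
\mathcal A=\{\widehat p(X)\ge p(X)/k\}.
\]
Since $1-\TV(\widehat p,p)=\int\min\{\widehat p,p\}$, we have $\E[1-\TV(\widehat p,p)]\le\P(\mathcal A)+1/k$. It suffices to prove $\P(\mathcal A)\to0$.

Let $J_1,\ldots,J_M$ be the copies of $J$ in the different blocks. They are independent, so the average of their indicators has standard deviation at most $M^{-1/2}$. Hence
\[
\frac1M\sum_{m=1}^M\P(\mathcal A\cap J_m)\ge\P(\mathcal A)\,\P(J)-M^{-1/2}.
\]
By \eqref{eq:sizes}, some block $m$ has $\P(\mathcal A\mid J_m)\ge\P(\mathcal A)-o(1)$. Write $X=(x,y)$, where $x$ contains the noisy helpers of this block and $y$ contains everything else. Let $Q_n$ be the density of $Q^{\otimes n}$, and define the score
\[
S(x')=\widehat p(x',y)/Q_n(x').
\]

Consider the following test. Draw $x^{(1)},\ldots,x^{(k)}$ independently from $Q_n$. Compute the logarithms of their scores, and that of $x$, to within $2$. Accept if $x$ has the strictly largest computed score. The test can be run in size $e^{O(k)}$ from the collection in Lemma~\ref{lem:blockhide}. Under the product law in that lemma, the $k+1$ candidates are exchangeable, so the test accepts with probability at most $1/(k+1)$.

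Under the true law, three further events have probability $1-o(1)$ conditionally on $J_m$. We write $p(x)$ and $p(y)$ for marginal densities.
\begin{enumerate}
\item All $k$ comparison scores are at most $d\,p(y)$. Indeed, $\E[S(x^{(i)})/p(y)]\le1$ because $\widehat p$ integrates to one. The unconditional failure probability is at most $k/d=o(\P(J))$.
\item We have $p(x,y)\ge p(x)p(y)/d$. Markov's inequality bounds the unconditional failure probability by $1/d=o(\P(J))$.
\item We have $p(x)\ge e^{k^2}Q_n(x)$. By Lemmas~\ref{lem:post}(ii) and~\ref{lem:sep}(ii), the conditional failure probability is at most $\P(|W_{1,0}|<\zeta)+o(1)$ for every $\zeta>0$.
\end{enumerate}
The probability that an evaluation point has norm above $2^d$ is also $o(\P(J))$, by Markov's inequality. On the three events and on $\mathcal A$,
\[
S(x)\ge\frac{p(x,y)}{k\,Q_n(x)}\ge\frac{e^{k^2}}{kd}\,p(y)\ge\frac{e^{k^2}}{kd^2}\,\max_iS(x^{(i)}).
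\]
Since $d=e^{O(k)}$, the test then accepts for large $d$. Its acceptance probability given $J_m$ is therefore at least $\P(\mathcal A)-o(1)$. Lemma~\ref{lem:blockhide} forces $\P(\mathcal A)\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:card}}

We treat column $0$, with the other $n$ columns as helpers. The argument is the same for every column.

Let $Q=\mathcal N(0,(1-t)^2I_K)$. With respect to $Q$, the noisy law of category $c$ has density $1+\phi(x_c)$, where
\[
\phi(z)=\exp\Bigl\{\frac{tz-t^2/2}{(1-t)^2}\Bigr\}-1 .
\]
Under $Q$, the variables $\phi(x_c)$ are independent, identically distributed, and centered. They have positive variance and finite moments of every order. The Marcinkiewicz--Zygmund inequality gives, for every $a\in\R^K$,
\begin{equation}\label{eq:mz}
C^{-1}\|a\|_2\le\Bigl\|\sum_ca_c\phi(x_c)\Bigr\|_{L^2(Q)}
\le\Bigl\|\sum_ca_c\phi(x_c)\Bigr\|_{L^{10}(Q)}\le C\|a\|_2 .
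\end{equation}
Let $\theta_u$ be the law of the bin containing $u+\sigma\epsilon$. Given $U_\omega(W)=u$, a noisy column has density $1+R_u$, where $R_u=\sum_c\theta_u(c)\phi(x_c)$. For $|u|\le k^2/2$,
\[
\|\theta_u\|_2^2\le\max_c\theta_u(c)\le e^{-2k}.
\]

\emph{Lower bound for the learner.}
For the helpers, replace $R_u$ by zero when $|u|>k^2/2$. This costs at most $2ne^{-k^3/8}=o(1)$ in total variation. By \eqref{eq:mz}, $\gamma\le Ce^{-k}$.

Next, $\langle R_U,R_{U'}\rangle$ is nonnegative and at most $C\langle\theta_U,\theta_{U'}\rangle$. The event $\eta=\eta'$ contributes at most $C2^{-k}e^{-2k}$ to $\Lambda$. If $\eta\ne\eta'$, then $U-U'+\sigma(\epsilon-\epsilon')$ is Gaussian with variance at least $4$. The probability that $U+\sigma\epsilon$ and $U'+\sigma\epsilon'$ share a bin is then at most $\Delta+e^{-\Omega(k^3)}$, where the second term accounts for the end bins. Thus $\Lambda\le C2^{-k}e^{-2k}$, and
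\[
ne^{k/10}\Lambda\le Ce^{-0.09k},\qquad n(2^k\gamma)^{10}\le Ce^{-0.5k}.
\]
Condition on $\omega_0=(v^\circ,\eta^\circ)$ and apply Lemma~\ref{lem:hide}. The revealed factors determine $U_{\omega_0}(W)$, so a circuit can generate $Y_0$ and its noisy version $x_0$.

Let $\mathcal S=\{c:\pi_0(c)\ge K^{-1+\delta/2}\}$, so that $|\mathcal S|\le K^{1-\delta/2}$. When the helpers come from $P_\varnothing$, this set depends on $Y_0$ only through $x_0$. Change measure so that $x_0\sim Q$ independently of $Y_0$. The likelihood ratio has bounded second moment, and every category has probability at most $\Delta$. The Cauchy--Schwarz inequality gives
\[
\P(Y_0\in\mathcal S)\le C\,(K^{1-\delta/2}\Delta)^{1/2}\longrightarrow0,
\]
because $K\Delta=O(k^2)$. By indistinguishability, this probability also vanishes for the true table. The learner's cross-entropy is therefore at least $(1-o(1))(1-\delta/2)\log K$.

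\emph{Upper bound for the Bayes predictor.}
Use the unmodified densities. Suppose $|u|\le k^2/2$ and $|u'-u|\ge\sigma$, say with $u'>u$. On $[u-\sigma,u]$, the density of $\mathcal N(u,\sigma^2)$ exceeds that of $\mathcal N(u',\sigma^2)$ by at least $c/\sigma$. This interval contains at least $e^{2k}/2$ bins, so $\|\theta_u-\theta_{u'}\|_2^2\ge ce^{-2k}$.

Let $H$ be the Hellinger distance between the two noisy laws. H\"older's inequality and \eqref{eq:mz} give
\[
\|R_u-R_{u'}\|_2^2
\le H\,\|R_u-R_{u'}\|_4\,\bigl\|\sqrt{1+R_u}+\sqrt{1+R_{u'}}\bigr\|_4
\le CH\,\|R_u-R_{u'}\|_2 .
\]
Hence $H^2\ge ce^{-2k}$. Averaging over loadings gives
\[
H^2(P_W,P_{W'})\ge ce^{-2k}\,
\P_\omega\bigl\{|U_\omega(W)|\le k^2/2,\ |U_\omega(W)-U_\omega(W')|\ge\sigma\bigr\}.
\]
Draw $W'$ from the posterior given the $n$ helper pairs, and apply Lemma~\ref{lem:post}(i) with $h=e^{-2.2k}$. Since $\omega_0$ is independent of $(W,W')$, we obtain $|U_{\omega_0}(W)-U_{\omega_0}(W')|<\sigma$ with probability $1-o(1)$.

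With probability $1-o(1)$, the category $Y_0$ is therefore one of the $O(ke^{2k})$ bins within distance $k\sigma$ of $U_{\omega_0}(W')$. Consider the predictor that spreads half of its mass uniformly over these bins and half uniformly over all bins. Its cross-entropy is at most
\[
\log(Cke^{2k})+o(1)\log(2K)=2k+o(k).
\]
The Bayes risk is no larger. Since $\delta\log K=(2+2\delta)k+o(k)$, the theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:easy}}

We use the following form of log-concave sampling \citep{applegate1991,lovasz2007}. Suppose a convex body is given by a membership oracle together with an inner and an outer ball. Suppose a log-concave density on it is given by an evaluation oracle, up to normalization. Then the density can be sampled to total variation error $\xi$ in time polynomial in the dimension, $1/\xi$, the oscillation of the log-density, and the logarithm of the ratio of the two radii.

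First ignore the partially noised categorical column. Given the numerical observations, $Z=m+Aw$ with $w\sim\mathcal N(0,I_d)$, where $m$ and $A$ are found by linear algebra. The revealed categories confine $w$ to one of at most $K^d$ polyhedra that partition $\R^d$. For $\xi\in(0,1/2)$, with probability at least $1-\xi$ the realized polyhedron has Gaussian mass at least $\xi K^{-d}$.

Intersect it with $[-R,R]^d$, where $R^2=2\log(2dK^d/\xi^2)$. This removes at most a fraction $\xi$ of its mass. The resulting polytope has volume at least $\xi K^{-d}/2$ and surface area at most that of the cube. The inradius of a convex body is at least its volume divided by its surface area. Linear programming therefore finds an inner ball of radius $e^{-\mathrm{poly}(d,\log K,\log(1/\xi))}$. The Gaussian log-density oscillates by at most $dR^2/2$ on the cube. We can thus sample the posterior of $Z$ with expected total variation error $O(\xi)$ in polynomial time.

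To include the remaining column, draw $N$ such samples and select one with probability proportional to the likelihood of that column's observation. For exact samples, this amounts to replacing the prior on its category by the empirical frequencies, which have expected total variation error at most $\sqrt{K/N}$. A change of prior alters the posterior by at most twice as much in expected total variation. The overall error is $O(N\xi+\sqrt{K/N})$, which can be made any inverse polynomial $\xi'$.

Finally, average $\lceil1/\xi'\rceil$ independent outputs. For a numerical column, first clip the samples to $[-R',R']$. Since $Z_j$ is standard normal, the mean squared error relative to $m_j^*$ is $O(R'^2\xi'+R'^{-2})$. For a categorical column, mix the empirical frequencies with the uniform law, giving the latter weight $\lambda$. The inequality $\KL\le\chi^2$ bounds the expected excess by $O(K\lambda+K\xi'/\lambda)$. Suitable inverse-polynomial choices of $1/R'$, $\lambda$, and $\xi'$ make the total excess at most $\varepsilon$. \qed

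\section{Related Work}
\label{app:related}

\paragraph{Mixed-Type Flow Matching.}
The endpoint objective comes from \citet{eijkelboom2024} and \citet{guzman2025}. \citet{cha2026} derive the conditioning penalty and the Wasserstein bound that motivate our question. \citet{zhang2026} studies failures to reproduce dependence between columns and observes that the mean-field objective is no obstacle at infinite capacity. Our results concern the same objective under polynomial computation.

\paragraph{Hardness of Denoising.}
\citet{ghio2024} use statistical physics to identify phase transitions that obstruct flows and diffusions. Under a conjectured information--computation gap for sparse low-rank matrices, \citet{montanari2025} show that drifts that are nearly optimal among efficient ones can sample incorrectly. They also discuss random linear codes as an example. \citet{song2024} proves cryptographic hardness of score estimation when the distribution is unknown. In our setting the distribution is given, the marginal can be any nondegenerate law with an atom, and Theorem~\ref{thm:path} requires no near-optimality of the model. \citet{chen2026} separate masked, uniform, and Gaussian diffusion by the number of queries to a score oracle. We study the cost of implementing that oracle.

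\paragraph{Sources of the Techniques.}
\citet{diakonikolas2023} prove statistical query lower bounds for biased Gaussian halfspaces with label noise. Their result suggests that rare threshold crossings can hide information from efficient algorithms. The conversion of dense parities to sparse ones in Lemma~\ref{lem:hide} combines the blockwise gadget and secret randomization described by \citet{bangachev2024} with the Vandermonde gadget of \citet{jain2024}. Its acceptance step is a rejection kernel in the sense of \citet{brennan2018}. Lemma~\ref{lem:post} is a variant of classical Hellinger posterior contraction \citep{ghosal2000}. Proposition~\ref{prop:easy} combines log-concave sampling with the truncated Gaussian representation of probit models \citep{chib1998}.

\end{document}
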